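# Sharp Regularity up to the Facets of a Polytope for the Projection onto Gradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

We find the optimal Hölder exponent, up to the open facets of a convex polytope of $\mathbb R^N$, of the $L^2$ projection of a $C^{0,\alpha}$ vector field onto the gradients of convex functions. It is $\alpha/(1+\alpha)$ if $N=2$ and $2\alpha/(3+\alpha)$ if $N\ge3$. In particular, the global $C^{1,\alpha}$ estimate expected by Carlier and Lachand-Robert is false. For $N\ge3$, the projection of a smooth field can be discontinuous on a face of codimension two. As an application, the solution of the Rochet–Choné problem on a polytope, with a positive Lipschitz density, is $C^{1,1/2}$ up to the open facets.

*Keywords:* Convexity constraint, boundary regularity, polar cone, monopolist's problem

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded, open and convex. Problems of the form

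$$\inf_{\substack{u\in H^1(\Omega)\\ u\text{ convex}}}\int_\Omega f(x,\nabla u)+k(x,u)\,dx,\tag{1}$$

possibly with an obstacle from below, include the monopolist's problem of Rochet and Choné [10]. Their prototype is

$$\inf_{\substack{u\in H^1(\Omega)\\ u\text{ convex}}}\int_\Omega|\nabla u-q_0|^2.\tag{2}$$

If $\underline u$ solves (2), then $\nabla\underline u$ is the projection of $q_0$ onto the cone $K$ of gradients of convex functions. Carlier and Lachand-Robert [3] described the polar cone $K^-$ by means of measure-preserving maps. They deduced that an $\alpha$-Hölder bound on $q_0$ passes to $\nabla\underline u$ on the whole of $\Omega$, provided that $q_0-\nabla\underline u$ is a nonnegative multiple of $\tau-\mathrm{id}$ with $\tau$ in the closed convex hull of those maps. They expected this proviso to be superfluous.

Interior regularity is well understood. $C^1$ regularity is proved in [2, 10]. Caffarelli and Lions [1] obtained $C^{1,1}$ regularity for smooth data, and their method is extended in [7, 11]. Much less is known at the boundary. Chen, Figalli and Zhang [4] observed that the argument of [2] does not reach it. A $C^{1,1}$ estimate up to the facets of a polytope appeared in early versions of [8], but it has been withdrawn, together with an estimate used for the global planar results of [4] (see [8, Remark 1.9]). To our knowledge, no modulus of continuity for the gradient up to a facet has been established.

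Here we determine what happens on the facets. Let $\Omega$ be a polytope, let $q_0\in C^{0,\alpha}(\overline\Omega)^N$ with $0<\alpha\le1$, and set

$$\beta_2=\frac{\alpha}{1+\alpha},\qquad \beta_N=\frac{2\alpha}{3+\alpha}\quad(N\ge3).\tag{3}$$

We prove that $\nabla\underline u$ is locally $\beta_N$-Hölder up to the relative interior of every facet (Sections 3 and 4). The exponent cannot be improved at any such point, and for $N\ge3$ even continuity can fail on faces of codimension two (Section 5). The exponent $2\alpha/(3+\alpha)$ is obtained in every dimension for the uniformly convex problems (1) described in Section 2. This gives $C^{1,1/2}$ regularity up to the open facets for the monopolist's problem, and global $C^1$ regularity for it on polygons (Section 6).

Comparison with the maximum of $u$ and one affine function is due to Caffarelli and Lions, and tilting that function comes from [8] (see also [4, Lemma 2.6]). The new ingredient is to use many tilted functions at once, chosen so that the sets they cut out overlap on the facet and spread apart inside $\Omega$.

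## 2. Comparison with piecewise affine functions

Throughout, $0<\alpha\le1$ and

$$\Omega=\Omega'\cap\{x\cdot\nu>c_0\},\qquad F=\overline\Omega\cap\{x\cdot\nu=c_0\},$$

where $\Omega'$ is open and convex and $|\nu|=1$. Our estimates will hold on compact subsets of $\overline\Omega\cap\Omega'$. If $F$ is a facet of a polytope $\Omega$, we take for $\Omega'$ the intersection of the other half-spaces, so that $F\cap\Omega'$ is the relative interior of $F$. Any convex domain has this form with $\Omega'=\Omega$.

The functions $f,k$ are continuous on $\overline\Omega\times\mathbb R^N$ and $\overline\Omega\times\mathbb R$, and $f$ is differentiable in $\xi$. With $a=\nabla_\xi f$, we assume that

$$\begin{gathered}f(x,\cdot)-\tfrac12|\cdot|^2\text{ is convex},\qquad |k(x,z)-k(x,z')|\le\Lambda|z-z'|,\\ |a(x,\xi)|\le\Lambda(1+|\xi|),\qquad |a(x,\xi)-a(x',\xi)|\le\Lambda(1+|\xi|)|x-x'|^\alpha.\end{gathered}\tag{4}$$

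A convex function $u\in H^1(\Omega)$ is an *upper minimizer* if the integral in (1) does not decrease when $u$ is replaced by a larger convex function. Solutions of (1), with or without an obstacle from below, are upper minimizers. So is $\underline u$, with $f=\frac12|\xi-q_0(x)|^2$ and $k=0$.

We fix an upper minimizer $u$ and extend it to $\overline\Omega$ by lower semicontinuity. The extension is continuous along segments, with values in $\mathbb R\cup\{+\infty\}$. Sets such as $\{u<\ell\}$ are taken in $\overline\Omega$.

**Proposition 2.1.** *Let $v$ be the maximum of finitely many affine functions with slopes of norm at most $A\ge1$. Let $w=(v-u)_+\le h$ and $R=\{w>0\}$. Then, for $0<s\le1$ and with $C=C(N,\Lambda)$,*

$$\int_\Omega|\nabla w|^2+\int_\Omega w\,d(\Delta v)\le C\big(Ahs^{\alpha-1}+A^2s^{2\alpha}\big)|R|+CAh\,\mathcal H^{N-1}(R\cap\partial\Omega).\tag{5}$$

**Proof.** Comparing $u$ with $u+w=\max(u,v)$ and using (4), we get

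$$\frac12\int_\Omega|\nabla w|^2\le\int_\Omega a(x,\nabla v)\cdot\nabla w+\Lambda h|R|.$$

Extend $a(\cdot,\xi)$ to $\mathbb R^N$ by composing it with the projection onto $\overline\Omega$, and let $a_s$ be its mollification in $x$ at scale $s$. For $|\xi|\le A$,

$$|a_s|\le CA,\qquad|a_s-a|\le CAs^\alpha,\qquad|\nabla_xa_s|\le CAs^{\alpha-1}.$$

Moreover $(a_s(x,\xi')-a_s(x,\xi))\cdot(\xi'-\xi)\ge|\xi'-\xi|^2$. Replacing $a$ by $a_s$ costs at most $\frac14\int|\nabla w|^2+CA^2s^{2\alpha}|R|$.

Now integrate by parts in each cell where $v$ is affine. An interface across which $\nabla v$ jumps from $\xi$ to $\xi'$ has normal parallel to $\xi'-\xi$, so it contributes at most $-|\xi'-\xi|\int w\,d\mathcal H^{N-1}$. The interfaces together contribute at most $-\int w\,d(\Delta v)$. The interior terms, the terms on $\partial\Omega$ and $\Lambda h|R|$ are bounded by the right-hand side of (5). □

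From now on $0\in\Omega$ and $B_\rho\subset\Omega'$ with $\rho\le1$. We write $d=-c_0$ for the distance from $0$ to the hyperplane of $F$. Constants $c,C>0$ depend only on $N,\alpha,\Lambda,\rho$.

The cone with vertex $0$ over a set $E\subset\partial\Omega$ has volume $\frac1N\int_Ex\cdot n$. Hence, if this cone is contained in $G\cup\{0\}$,

$$\mathcal H^{N-1}(E\setminus F)\le N|G|/\rho,\qquad\mathcal H^{N-1}(E\cap F)\le N|G|/d.\tag{6}$$

Note also that $(1-\varepsilon)\overline\Omega$ is at distance at least $\varepsilon\rho$ from $\partial\Omega'$.

The next statement is a variant of the Caffarelli–Lions estimate.

**Proposition 2.2.** *Let $\ell$ be affine, with $|\nabla\ell|\le A$, $A\ge1$, $\ell(0)\ge u(0)$ and $\eta=\sup(\ell-u)>0$. Assume that $\ell-u\le\frac56\eta$ on $F$, and that all segments parallel to a unit vector $e_1$ in $S=\{u<\ell\}$ have length at most $b<\rho/36$. Then $\eta\le CAb^{1+\alpha}$.*

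**Proof.** Apply (5) to $v=\ell-\frac56\eta$ with $s=b$. Since $R\subset S$ and $R\cap F=\emptyset$, (6) gives

$$\int|\nabla w|^2\le C(A\eta b^{\alpha-1}+A^2b^{2\alpha})|S|.$$

Choose $x^*\in\Omega$ with $(\ell-u)(x^*)\ge\frac{35}{36}\eta$, and let $E=\frac{34}{36}x^*+\frac1{36}S$. By concavity, $\ell-u\ge\frac9{10}\eta$ on $E$, so $w\ge\eta/15$ there.

The set $E$ is at distance at least $\rho/36$ from $\partial\Omega'$. Starting from a point of $E$ in a direction $\pm e_1$ that does not approach the hyperplane of $F$, we therefore reach $\{w=0\}$ inside $\Omega$ within distance $b$. So $\int|\partial_1w|^2\ge c\eta^2/b$ on each line parallel to $e_1$ that meets $E$. These lines have measure at least $|E|/b$. Thus $\int|\nabla w|^2\ge c\eta^2|S|/b^2$, and the claim follows. □

## 3. Regularity up to a facet

In this section $\beta=2\alpha/(3+\alpha)$.

**Theorem 3.1.** *Under (4), every upper minimizer $u$ belongs to $C^{1,\alpha}_{\rm loc}(\Omega)$, and $\nabla u$ extends to a map that is $\beta$-Hölder on compact subsets of $\overline\Omega\cap\Omega'$. If $\alpha=1$, then on each such subset*

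$$|D^2u(x)|\le C\big(1+(x\cdot\nu-c_0)^{-1/2}\big)\quad\text{a.e.},$$

*with $C$ depending also on $u$ and on the subset.*

We deduce the theorem from a pointwise estimate.

**Proposition 3.2.** *Let $0<\delta\le\min(d/6,\rho/2)$ and $\xi_0\in\partial u(0)$. Set*

$$h=\max_{|x|\le\delta}\big(u(x)-u(0)-\xi_0\cdot x\big),\qquad\gamma=h/\delta,\qquad A=1+|\xi_0|+\gamma.$$

*Then*

$$\gamma\le CA\Big(\delta^\alpha+\delta^{\beta}(\delta/d)^{\frac{1+\alpha}{3+\alpha}}\Big).\tag{7}$$

**Proof.** *Step 1: normalization.* Assume $h>0$. We subtract $u(0)+\xi_0\cdot x$ from $u$ and from all comparison functions. Their original slopes, which are the ones that enter Section 2, are recovered by adding $\xi_0$.

Choose $e_1$ with $u(\delta e_1)=h$. Since $\delta e_1$ maximizes $u$ on $\overline B_\delta$, each subgradient there has the form $te_1$ with $t\ge\gamma$. Hence $u\ge\max(0,\gamma x_1-h)$, and

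$$u(x)-yx_1\ge\tfrac\gamma3|x_1|-h\qquad\text{for all }y\in Y:=[\gamma/3,2\gamma/3].\tag{8}$$

Choose $e_2\perp e_1$ with $\nu=\nu_1e_1+\nu_2e_2$ and $\nu_2\ge0$. Let $\pi(x)=(x_1,x_2)$. Segments parallel to $e_1$ are called horizontal, and $x_2$ is called the height. Define $s\le1$ and $b$ by

$$h=As^{1+\alpha},\qquad b=\kappa s,$$

where $\kappa\in(0,\rho/36)$ is a small constant to be fixed. If $b\le216\delta$, then $\gamma\le C\kappa^{-1-\alpha}A\delta^\alpha$ and we are done. So assume $b>216\delta$. The constants below do not depend on $\kappa$, except in the final conclusion.

*Step 2: tilting.* Fix $y\in Y$. For $\tau\ge0$ let

$$\ell=h+yx_1+\tau x_2,\qquad S=\{u<\ell\},\qquad\eta(\tau)=\sup(\ell-u).$$

Let $\lambda(\tau)$ be the supremum of the lengths of the horizontal segments in $\pi(S)$. By (8),

$$\ell-u\le2h\ \text{ on }\{x_2\le0\},\qquad S\cap\{x_2\le0\}\subset\{|x_1|<6\delta\}.\tag{9}$$

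For $\tau=0$, both statements hold without the restriction $x_2\le0$. Since $d\ge6\delta$, the convex set $S\cap F$ never meets $\{x_2=0\}$, and for $\tau=0$ it lies in $\{x_2<0\}$.

The function $\eta$ is continuous. So is $\lambda$: because $(\ell-u)(0)=h$, the sets $S$ for two nearby values of $\tau$ contain dilates of each other about $0$ with ratio close to $1$. We have $\eta(0)\le2h$ and $\lambda(0)\le12\delta<b$. Also $\eta(\tau)\ge\tau\delta$, by evaluation at $\delta e_2$. Hence there is a first value $\tau_y\le3\gamma$ at which $\eta=3h$ or $\lambda=b$.

For $\tau\le\tau_y$, the original slope of $\ell$ has norm at most $4A$. Moreover $\eta\ge h=\kappa^{-1-\alpha}Ab^{1+\alpha}$. If $\kappa$ is small, Proposition 2.2 therefore forces $F\neq\emptyset$ and

$$\sup_F(\ell-u)>\tfrac56\eta(\tau).\tag{10}$$

Thus $S\cap F$ is nonempty, and lies either in $\{x_2<0\}$ or in $\{x_2>0\}$. Each alternative defines a relatively open subset of $[0,\tau_y]$, so the first one always holds. Now (9) and (10) give $\eta<3h$, whence $\lambda(\tau_y)=b$.

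Write $\ell_y,S_y$ for the objects obtained at $\tau=\tau_y$. We have proved that

$$\ell_y-u\le3h,\qquad\emptyset\ne S_y\cap F\subset\{x_2<0\}.\tag{11}$$

All horizontal segments in $\pi(S_y)$ have length at most $b$. One of them has length $b/2$, and by (9) its height $T_y$ is positive.

Let $x\in S_y$ with $x_2=-t<0$. The triangle spanned by $\pi(x)$ and this segment has width $bt/(2t+2T_y)\le12\delta$ at height $0$, so $t<T_y$. Hence $S_y$ contains a point $x^+$ at height $t$. We apply (9) to $x$ and to $(x+x^+)/2$, and use $\ell_y(x)>u(x)\ge0$. This gives

$$t<T_y,\qquad x_2^+=t,\qquad|x_1^+|\le18\delta,\qquad\tau_yt\le5h.\tag{12}$$

*Step 3: the sets $S_y$ are long on average.* Let

$$m=\Big\lfloor\frac b{216\delta}\Big\rfloor\ge1,\qquad y_j=\frac\gamma3+\frac{24jh}b\in Y\quad(0\le j\le3m).$$

We write $\ell_j,S_j,\tau_j,T_j$ for the corresponding objects, and set

$$R=\bigcup_jS_j,\qquad T_*=\sup_{x\in R}(-x_2)>0.$$

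In (12) we have $u(x^+)<\ell_y(x^+)\le18h$. Since $\ell_j(x^+)\le u(x^+)+3h$, it follows that $\tau_jt\le32h$ for every $j$. Therefore

$$0\le\tau_j\le32h/T_*.\tag{13}$$

On $\pi(S_j)$ we have $\ell_j-\ell_i\ge-3h$ for all $i$. Let $0<j<3m$, and use this for $i=j\pm1$ at the two ends of the segment of length $b/2$. At its midpoint we obtain $\ell_j-\ell_{j\pm1}\ge-3h+\frac{24h}b\cdot\frac b4=3h$. Adding the two inequalities gives

$$2\tau_j-\tau_{j-1}-\tau_{j+1}\ge6h/T_j.$$

In particular the sequence $(\tau_j)$ is concave. By (13),

$$\sum_{j=m}^{2m}\frac{6h}{T_j}\le(\tau_m-\tau_{m-1})-(\tau_{2m+1}-\tau_{2m})\le\frac{64h}{mT_*}.$$

The Cauchy–Schwarz inequality now yields

$$\sum_jT_j\ge c\,(b/\delta)^3T_*.\tag{14}$$

*Step 4: the sets $S_j$ overlap on $F$.* By (9), the convex set

$$Q=\{|x_1|<6\delta,\ -T_*\le x_2\le0,\ u<5h\}$$

contains $R\cap\{x_2\le0\}$. Let $V>0$ be the supremum of the $(N-2)$-dimensional volumes of the fibres of $\pi$ in $Q$, with $V=1$ if $N=2$. By (11) and (6),

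$$\mathcal H^{N-1}(R\cap F)\le N|Q|/d\le C\delta T_*V/d.\tag{15}$$

By (13), $\ell_j-u\ge-40h$ on $Q$. Since $(\ell_j-u)(0)=h$, we get $\frac1{42}Q\subset S_j$. So $S_j$ has a fibre $D$ of volume at least $cV$. As $\frac12(S_j+D)\subset S_j$, we obtain $|S_j|\ge cV|\pi(S_j)|\ge cVbT_j$. With (14), this gives

$$\sum_j|S_j|\ge c\,b^4\delta^{-3}T_*V.\tag{16}$$

*Step 5: the energy.* Let $v=\max_j\ell_j$ and $w=(v-u)_+\le3h$. We claim that

$$\int_\Omega|\nabla w|^2+\int_\Omega w\,d(\Delta v)\ge c\,\frac{h^2}{b^2}\sum_j|S_j|.\tag{17}$$

Choose $x^j\in S_j$ at height $T_j$, and set $E_j=\frac14(x^j+S_j)$. On $E_j$ we have $\ell_j-u>h/2$, and $x_2>0$ by (12). The distance from $E_j$ to $\partial\Omega'$ is at least $\rho/2$.

Consider a horizontal line in $\{x_2>0\}$ that meets exactly $n$ of the sets $E_j$. Its intersection with $R$ has length at most

$$(3m+1)b\le b^2/\delta\le\kappa^2s^{1+\alpha}/\delta\le\kappa^2<\rho/2.$$

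Also $w=0$ on $F\cap\{x_2>0\}$. So on this line, each component $I$ of $\{w>h/4\}$ that meets some $E_j$ has its closure in $\Omega$. Put $\tilde w=w-h/4$, and denote derivatives along the line by primes. Integration by parts gives

$$\int_I(\tilde w')^2+\int_I\tilde w\,dv'=\int_I\tilde w\,du'.$$

For each of the $n$ indices $j$, the interval $I_j=\{\ell_j-u\ge3h/8\}$ lies in one of these components, and $\tilde w\ge h/8$ on it. From a point of $E_j$ to either end of $I_j$, the function $\ell_j-u$ drops by at least $h/8$ over a distance at most $b$. Hence the subgradients of $u$ along $I_j$ cover $[y_j-\frac h{8b},y_j+\frac h{8b}]$.

These $n$ intervals of slopes are disjoint, so $du'$ gives mass at least $nh/(4b)$ to $\bigcup I_j$. Consequently

$$\int(w')^2+\int w\,dv'\ge\frac{nh^2}{32b}$$

on the line. The lines that meet $E_j$ have measure at least $|E_j|/b=4^{-N}|S_j|/b$. Integrating over the lines and using $\Delta v\ge\partial_{11}v$ proves (17).

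We now apply (5), with $3h$ and $4A$ in place of $h$ and $A$. Note that $Ah\le Ahs^{\alpha-1}=A^2s^{2\alpha}=h^2/s^2$. By (6), (15) and (17),

$$c\,\frac{h^2}{b^2}\sum_j|S_j|\le C\frac{h^2}{s^2}\sum_j|S_j|+CAh\,\frac{\delta T_*V}d.$$

Fix $\kappa=b/s$ so small that the first term on the right is absorbed. Then (16) gives $hb^2\le CA\delta^4/d$, that is, $s^{3+\alpha}\le C\delta^4/d$. Since $\gamma=As^{1+\alpha}/\delta$, this proves (7). □

**Proof of Theorem 3.1.** Proposition 3.2 applies at every $x\in\Omega$ with $B_\rho(x)\subset\Omega'$, with $d=x\cdot\nu-c_0$. For $\delta$ below a constant $\delta_0$, the term $\gamma$ in $A$ is absorbed by the left-hand side of (7). In particular $u$ is differentiable at $x$.

A convex function with values in $[0,h]$ on $B_\delta$ has slope at most $2h/\delta$ on $B_{\delta/2}$. Hence

$$|\nabla u(x')-\nabla u(x)|\le C(1+|\nabla u(x)|)\,|x'-x|^\beta\quad\text{if }|x'-x|\le\min(d/12,\delta_0/2).\tag{18}$$

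For fixed $d$, the right-hand side of (7) is $O(\delta^\alpha)$, because $(1+3\alpha)/(3+\alpha)\ge\alpha$. So the same argument gives $u\in C^{1,\alpha}_{\rm loc}(\Omega)$.

Now let $x\in\Omega$ with $B_{3\rho}(x)\subset\Omega'$. Apply (18) to consecutive points $x+t_i\nu$, where $t_i=\rho(1-c)^i$ and $c$ is small. At each step, $1+|\nabla u|$ is multiplied by at most $1+Ct_i^\beta$, and the product of these factors converges. So $\nabla u$ is bounded on the set of such $x$. Summing (18) then gives

$$|\nabla u(x+t\nu)-\nabla u(x)|\le Ct^\beta\qquad(0\le t\le\rho).$$

For two nearby points $x,x'$, take $t=12|x-x'|$ and apply (18) to $x+t\nu$ and $x'+t\nu$. This proves the Hölder bound. It depends only on $N,\alpha,\Lambda,\rho$ and on a bound for $|\nabla u|$ at distance at least $\rho$ from $\partial\Omega$. By convexity, the latter is controlled by $\|\nabla u\|_{L^2}$.

If $\alpha=1$, (7) now reads $h\le C(1+d^{-1/2})\delta^2$, which gives the bound on $D^2u$. □

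## 4. The projection in the plane

When $N=2$ and $\alpha<1$, the exponent improves. We replace the finite family of planes by an infinitesimal perturbation that depends on the slope of $u$, in the spirit of the localization argument of [10].

**Theorem 4.1.** *Let $N=2$ and $q_0\in C^{0,\alpha}(\overline\Omega)^2$. Then $\nabla\underline u$ is Hölder with exponent $\alpha/(1+\alpha)$ on compact subsets of $\overline\Omega\cap\Omega'$.*

**Proof.** Constants may now depend on $\operatorname{diam}\Omega$ and $\|q_0\|_{C^{0,\alpha}}$. Since the projection is continuous in $L^2$, we may assume that $q_0$ is smooth. Write $u=\underline u$ and let $B_{2\rho}\subset\Omega'$. By Theorem 3.1, $|\nabla u|\le C$ on $\Omega\cap B_\rho$. By its case $\alpha=1$, $\nabla u$ is also continuous up to $F$ and belongs to $W^{1,1}$ there. We use this last fact only qualitatively.

We keep the notation and normalization of Proposition 3.2, subtracting $\xi_0$ from $q_0$ as well. We shall show that

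$$\gamma^{1+1/\alpha}\le C\delta\qquad\text{whenever }d\ge4800\,\delta.\tag{19}$$

The proof of Theorem 3.1 then gives the result. Define $L$ by $L^\alpha=\varepsilon\gamma$, with $\varepsilon$ a small constant. We may assume that $b>216\delta$ and that $L/\delta$ exceeds any given constant, since otherwise $\gamma\le C\delta^\alpha$.

By (11), there is a point $\bar x\in S_{\gamma/2}\cap F$. Put $T_0=-\bar x_2>0$. Then

$$|\bar x_1|<6\delta,\qquad u(\bar x)<5h,\qquad\nu_2T_0=d+\nu_1\bar x_1\ge d/2.$$

Consider the set

$$\mathcal C=\{x\in\overline\Omega:\ |x_1|\le600\,\delta(1+|x_2|/T_0)\}.$$

Since $600\delta\le d/8$ and $x\cdot\nu\ge-d$ on $\overline\Omega$, we have

$$\mathcal C\subset\{x_2\ge-3T_0\},\qquad\mathcal C\cap F\subset\{x_2<0\},\qquad\mathcal H^1(\mathcal C\cap F)\le C\delta/\nu_2\le CT_0.\tag{20}$$

*Step 1: linear growth.* For $t\ge0$, let $\mu(t)$ be the minimum of $u-\frac\gamma2x_1$ on $\overline\Omega\cap\{x_2=t\}$, equal to $+\infty$ if this set is empty. The function $\mu$ is convex and $\mu(0)\le0$. By (12), $\mu(T_0)\le6h$. For $\tau>0$ set

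$$t(\tau)=\sup\{t\ge0:\mu(t)\le\tau t\},\qquad M(\tau)=\tau\,t(\tau).$$

Let $\bar\tau=121h/T_0$. We claim that $M(\bar\tau)\ge\gamma L$.

Let $0<\tau'<\tau\le\bar\tau$ and $\ell=\frac\gamma2x_1+\tau x_2$. By (8), the set $\{u<\ell\}\cap\{x_2\ge0\}$ lies in $\mathcal C$, and so misses $F$. It follows that $\ell-u\le h$ on $F$. Horizontal segments in $\{u<\ell\}$ have length at most $6(h+M(\tau))/\gamma$. Provided this is less than $\rho/36$, Proposition 2.2 gives

$$\Big(\frac\tau{\tau'}-1\Big)M(\tau')\le\sup(\ell-u)\le\frac65h+C\Big(\frac{h+M(\tau)}\gamma\Big)^{1+\alpha}.\tag{21}$$

Put $M_i=6\cdot2^ih$. As long as $M_i<\gamma L$, define

$$\tau^{(0)}=6h/T_0,\qquad\tau^{(i+1)}=(1+\varepsilon_i)\tau^{(i)},\qquad\varepsilon_i=2^{-i}+C_1\gamma^{-1}(M_i/\gamma)^\alpha.$$

We choose $C_1$ large and then $\varepsilon$ small. Then $\sum\varepsilon_i\le2+CC_1\varepsilon\le3$, so all the $\tau^{(i)}$ are at most $\bar\tau$.

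We have $M(\tau^{(0)})\ge M_0$. Suppose that $M(\tau^{(i)})\ge M_i$ and $M(\tau^{(i+1)})<M_{i+1}$. The segments above then have length at most $18L<\rho/36$, and (21) yields

$$6h+C_1(M_i/\gamma)^{1+\alpha}\le\tfrac65h+C(M_i/\gamma)^{1+\alpha}.$$

This is false. Hence $M(\tau^{(i)})\ge M_i$ throughout, which proves the claim.

Thus $T_0L/(121\delta)\le t(\bar\tau)\le\operatorname{diam}\Omega$. We can therefore fix a constant $c_1$, independent of $\varepsilon$, such that

$$T:=c_1T_0L/\delta\le\rho/4,\qquad\mu(t)\le\bar\tau t\quad(0\le t\le T).$$

We have $T\ge cL$, and we may assume $T\ge3T_0$. The set $\mathcal K=\mathcal C\cap\{x_2\le T\}$ has width at most $CL$ and area at most $CLT$. For small $\varepsilon$ it lies in $B_{\rho/2}$.

*Step 2: location of the slopes.* Let $y\in Y$ and $0\le t\le T$. Let $x$ and $x'$ minimize $u-yx_1$ and $u-\frac\gamma2x_1$, respectively, at height $t$. By (8), $\frac\gamma3|x_1'|\le h+\bar\tau t$, and then

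$$\tfrac\gamma3|x_1|-h\le u(x')-yx_1'\le\bar\tau t+\tfrac12(h+\bar\tau t).$$

So $x\in\mathcal K$, and $x\in\Omega$ by (20). In particular $\partial_1u$ takes every value $y\in Y$ at each height $t\in[0,T]$.

Now let $(y,\tau)$, with $y\in Y$, be a subgradient of $u$ at a point $x\in\overline\Omega$ with $x_2\le T$. Using (8), we find:

* If $x_2\ge0$, then $x\in\mathcal K$ by the above. The subgradient inequality at $\bar x$ gives $\tau\ge-10h/T_0$.
* If $x_2<0$ and $\tau\ge-20h/T_0$, the subgradient inequality at $0$ gives $\frac\gamma3|x_1|\le h+20h|x_2|/T_0$. Again $x\in\mathcal K$.

*Step 3: the perturbation.* Choose smooth compactly supported functions $\phi,\chi:\mathbb R\to[0,1]$ as follows. The function $\phi$ is supported in $Y$, equals $1$ on its middle half, and satisfies $|\phi'|\le C/\gamma$. The function $\chi$ vanishes below $-20h/T_0$, equals $1$ on $[-10h/T_0,\sup_{\Omega\cap B_\rho}|\nabla u|]$, and satisfies $|\chi'|\le CT_0/h$ on the negative axis. Set

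$$\Phi(\xi)=\phi(\xi_1)^2\chi(\xi_2)^2,\qquad\omega(x)=(1-x_2/T)_+,\qquad w=\Phi(\nabla u)\,\omega.$$

Then $w$ is supported in $\mathcal K$, where $\omega\le2$. Let $u^*$ be the Legendre transform of $u$. For $r>0$, the function

$$u_r(x)=\sup_\xi\big(\xi\cdot x-u^*(\xi)+r\,\Phi(\xi)\,\omega(x)\big)$$

is convex and belongs to $H^1$. The quotient $w_r=(u_r-u)/r$ satisfies $0\le w_r\le\omega$, and tends to $w$ in $\Omega$ as $r\to0$. A limit of points where $w_r>0$ has height at most $T$ and a subgradient in $\operatorname{supp}\Phi$. So the supports of the $w_r$ shrink into $\mathcal K$, by Step 2.

Minimality gives $\int(\nabla u-q_0)\cdot\nabla w_r\ge0$. Integrating by parts, letting $r\to0$ and using (20), we get

$$\int w\,\Delta u\le\int w\operatorname{div}q_0+CT_0.$$

Split $q_0$ into its mollification at scale $L$ and a remainder of size $CL^\alpha$, and integrate the remainder by parts. Then

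$$\int w\,\Delta u\le CL^{\alpha-1}|\mathcal K|+CL^\alpha\int|\nabla w|+CT_0.\tag{22}$$

Convexity implies $|\nabla\partial_iu|^2\le\partial_{ii}u\,\Delta u$. By Young's inequality, the middle term of (22) is at most

$$\frac12\int w\,\Delta u+CL^{2\alpha}\int_{\mathcal K}\big(\phi'(\partial_1u)^2\partial_{11}u+\phi(\partial_1u)^2\chi'(\partial_2u)^2\partial_{22}u\big)+CL^{1+\alpha}.$$

Integrating along horizontal lines, the first term in the integral over $\mathcal K$ contributes at most $CT/\gamma$. By Step 2, the second vanishes unless $x_2<0$, where $|x_1|\le C\delta$. Integrating along vertical lines, it contributes at most $C\delta T_0/h\le CT/\gamma$.

Finally, Step 2 gives $\int w\,\Delta u\ge\int w\,\partial_{11}u\ge c\gamma T$. So (22) becomes

$$c\gamma T\le C(\varepsilon+\varepsilon^2)\gamma T+CT_0.$$

For small $\varepsilon$ we obtain $\gamma L\le C\delta$, which is (19). □

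## 5. Optimality

Both examples below rest on the following criterion. Let $u$ be convex and Lipschitz. Suppose that, for all $\varphi$ smooth near $\overline\Omega$,

$$\int_\Omega(\nabla u-q_0)\cdot\nabla\varphi=\int\varphi\,d\sigma,\tag{23}$$

where $\sigma$ is a finite signed measure on $\overline\Omega$ that is nonnegative on smooth convex functions and vanishes on $u$. By dilation and mollification, $q_0-\nabla u$ then belongs to $K^-$ and is orthogonal to $\nabla u$. Hence $u$ solves (2) (see [3, Theorem 3.1]). As in [6, 10], we build $\sigma$ from second derivatives along segments on which $u$ is affine.

### 5.1. Facets

**Theorem 5.1.** *Let $N\ge2$ and $0<\alpha\le1$, and assume that $\partial\Omega$ is flat near a point $x_0$. For every $\beta'>\beta_N$ there is $q_0\in C^{0,\alpha}(\overline\Omega)^N$ such that $\nabla\underline u$ is not $\beta'$-Hölder in any neighbourhood of $x_0$.*

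**Proof.** Take $x_0=0$ and coordinates $x=(x_1,x',t)$, with $x'\in\mathbb R^{N-2}$, in which $\Omega$ lies in $\{t>0\}$ and coincides with it near $0$. If $N=2$, all terms involving $x'$ are absent.

*Step 1: the function.* Fix $\theta$ with $\beta_N<\theta<\min(\beta',\alpha)$, and let $p\in(1,2)$ be close to $1$. Put $l=(1+\alpha)/(1+\theta)$ if $\alpha<1$, and $l=2$ if $\alpha=1$. For $z=(z_1,z')\in\mathbb R^{N-1}$ and $y\in\mathbb R$, set

$$r=(z_1^2+|z'|^{2l})^{1/2},\qquad U(z)=r^{1+\theta},\qquad W(y)=|y|^p/p.$$

The function $U$ is convex and $C^1$. Writing $U_1=\partial_1U$ and $U_{11}=\partial_{11}U$, we have

$$|U_1|=(1+\theta)r^{\theta-1}|z_1|,\qquad U_{11}\asymp r^{\theta-1},\qquad\Delta'U\le Cr^{\theta-1}|z'|^{2l-2}.\tag{24}$$

If $\alpha<1$, the last bound is at most $C|z'|^{\alpha-1}$. Define

$$u(x)=\sup_{\xi\in\mathbb R^{N-1}}\big(\xi\cdot(x_1,x')-U^*(\xi)-tW(\xi_1)\big),\qquad X(z,t)=\big(z_1+tW'(U_1(z)),\,z',\,t\big).$$

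The map $X$ is a homeomorphism of the closed half-space, and a $C^1$ diffeomorphism off $\{x_1=0\}$. At the point $X(z,t)$, the supremum is attained at $\xi=\nabla U(z)$. So $u$ is convex and $C^1$, it is affine along each line $t\mapsto X(z,t)$, and

$$\nabla u\circ X=(\nabla U,-W(U_1)).$$

Moreover $u(x_1,0,0)=|x_1|^{1+\theta}$, so $\nabla u$ is not $\beta'$-Hölder near $0$. It remains to find $q_0$.

Put $\lambda=W''(U_1)U_{11}$ and $\mu=(1+W'(U_1)^2)U_{11}$. The Jacobian of $X$ is $J=1+\lambda t$. Differentiating the formula for $\nabla u\circ X$, we find for $z_1\ne0$ that

$$\Delta u\circ X=\frac\mu J+\Delta'u\circ X,\qquad0\le\Delta'u\circ X=\Delta'U-\frac{\lambda t}J\,\frac{|\nabla'U_1|^2}{U_{11}}.\tag{25}$$

Since $u$ is $C^1$, its Hessian has no singular part on $\{x_1=0\}$. On bounded sets,

$$\mu\asymp r^{\theta-1},\qquad\mu/\lambda\le C|U_1|^{2-p}.$$

*Step 2: the multiplier.* Let $\zeta(z,t)=\zeta_1(z)\zeta_2(t)\ge0$ be a smooth cutoff with small support, equal to $1$ near $0$. Define

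$$m(z,t)=\zeta(z,t)\,m_0(z,t),\qquad m_0=t\Big(\frac12+W(U_1)+\frac1{2(1+\mu t)}\Big)\ge0,$$

and

$$\int\varphi\,d\sigma=\iint m\,\partial_t^2(\varphi\circ X)\,dt\,dz=\int\zeta_1(1+W(U_1))\,\varphi(z,0)\,dz+\iint\partial_t^2m\;\varphi\circ X\,dt\,dz.$$

Here $m_0$ and $\partial_tm_0$ are bounded, and $\partial_t^2m_0=-\mu(1+\mu t)^{-3}$. So $\sigma$ is a finite measure. It is nonnegative on smooth convex functions and vanishes on $u$.

We look for $q_0$ in the form

$$q_0=(1-\zeta)\nabla u+\zeta e_N+P.$$

Integrating $\zeta(\nabla u-e_N)\cdot\nabla\varphi$ by parts, we see that (23) holds as soon as

$$\int_\Omega P\cdot\nabla\varphi=-\int_\Omega g\varphi,\tag{26}$$

where

$$g=g_1+\zeta\Delta'u+\nabla\zeta\cdot(\nabla u-e_N),\qquad g_1\circ X=\frac{\partial_t^2m+\mu\,\zeta\circ X}J.$$

The same computation with $\varphi=1$ shows that $\int g=0$.

The quantities $\partial_t\zeta$, $\partial_t^2\zeta$ and $\zeta\circ X-\zeta$ are all $O(t)$, and $\mu$ is bounded below. Hence the numerator of $g_1\circ X$ is bounded by $C\mu\min(1,\mu t)$. Since $J\ge\lambda t$,

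$$|g_1\circ X|\le C|U_1|^{2-p}\min(r^{\theta-1},1/t).\tag{27}$$

*Step 3: bounds on $g$.* There are three cases.

(a) Let $\alpha<1$ and $N\ge3$. The inequality $\theta>2\alpha/(3+\alpha)$ is equivalent to $l(1-2\theta)<1-\alpha$. For $p$ close to $1$, (27) and $r\ge|x'|^l$ give

$$|g_1\circ X|\le Cr^{\theta(3-p)-1}\le C|x'|^{\alpha-1}.$$

So $|g|\le C|x'|^{\alpha-1}$.

(b) Let $\alpha<1$ and $N=2$. By (27),

$$|g_1\circ X|\le Cr^{\theta(2-p)+\alpha(\theta-1)}t^{\alpha-1}.$$

Since $\theta>\alpha/(1+\alpha)$, the exponent of $r$ is positive for $p$ close to $1$. So $|g|\le Ct^{\alpha-1}$.

(c) Let $\alpha=1$. Then $\theta>1/2$, and for $p$ close to $1$,

$$|g_1\circ X|\le Cr^{\theta(3-p)-1}(|z_1|/r)^{2-p}\le C|z_1|^\epsilon$$

for some $\epsilon>0$. Also $|\nabla'U_1|^2/U_{11}\le C|z_1|^\theta$. The function $\Delta'U$ is locally Hölder, because it is smooth off $0$ and is multiplied by $s^{2\theta}$ under $(z_1,z')\mapsto(s^2z_1,sz')$.

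Now $|z_1|\le|x_1|\le C|z_1|^{\theta(p-1)}$. By (25), $g$ is therefore the sum of the Hölder function $\zeta\,\Delta'U(x_1,x')+\nabla\zeta\cdot(\nabla u-e_N)$ and a remainder that is $O(|x_1|^{\epsilon'})$ for some $\epsilon'>0$. Off $\{x_1=0\}$ this remainder is smooth, and its gradient is bounded by a negative power of $|x_1|$. Hence $g$ is Hölder continuous.

*Step 4: the field.* Extend $g$ evenly in $t$, and let $P_0$ be the gradient of its Newtonian potential. In cases (a) and (b),

$$\int_B|g|\le Cs^{N-1+\alpha}\qquad\text{for every ball $B$ of radius }s.$$

The kernel of $P_0$ is $O(|x|^{1-N})$ and its gradient is $O(|x|^{-N})$, so summation over dyadic annuli gives $P_0\in C^{0,\alpha}$. In case (c), $P_0$ is locally Lipschitz by the Schauder estimates [5, Chapter 4].

Let $\psi$ be an even cutoff, supported in a small cube and equal to $1$ near $\operatorname{supp}g$. The function $\nabla\psi\cdot P_0$ is smooth and has zero integral. It is therefore the divergence of a smooth field $P_1$ supported in the cube, which we may take symmetric under reflection in $t$. Then $P=\psi P_0-P_1$ belongs to $C^{0,\alpha}$ and satisfies (26).

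Finally, by (24) and (25), $\Delta u$ is bounded on $\Omega$ away from $0$ in cases (b) and (c). In case (a) it is bounded there by $C|x'|^{\alpha-1}$. Since $u$ is convex, the same bounds hold for $D^2u$. Thus $(1-\zeta)\nabla u\in C^{0,\alpha}(\overline\Omega)^N$, by Morrey's Dirichlet growth theorem in case (a). Hence $q_0\in C^{0,\alpha}(\overline\Omega)^N$, and $u$ solves (2). □

### 5.2. Faces of codimension two

**Theorem 5.2.** *Let $\Omega$ be a polytope of dimension $N\ge3$, and let $x_0$ lie in the relative interior of a face of dimension $N-2$. There is $q_0\in C^\infty(\mathbb R^N)^N$, constant near $x_0$, such that $\nabla\underline u$ has no limit at $x_0$.*

**Proof.** Choose coordinates in which $x_0=0$, and $\Omega$ lies in the wedge $\{|x_2|<\kappa x_1\}$ and coincides with it near $0$. Put

$$n=N-1,\qquad z'=(x_3,\dots,x_N),\qquad z=(x_1,z'),\qquad r=|z|,\qquad u(x)=r.$$

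Clearly $\nabla u$ has no limit at $0$.

Let $\zeta(r)\ge0$ be a smooth cutoff with small support, equal to $1$ near $0$. Define

$$M=\frac{\zeta r^{n+1}}{n+1},\qquad\vartheta=\frac{M'}{r^n},\qquad\mu=\frac{(n-1)\zeta}r.$$

Thus $\vartheta=1$ near $0$. Consider the following fields of the variable $z$:

$$Z_0=\big(\vartheta+\operatorname{div}_{z'}(\vartheta z'),\ -(\partial_1\vartheta)\,z'\big),\qquad Z=\vartheta\,\frac zr-Z_0.$$

A direct computation gives $\operatorname{div}(x_1Z_0)=\operatorname{div}(\vartheta z)=r^{1-n}M''$. Hence

$$-\operatorname{div}(x_1Z)=(1-x_1/r)\,r^{1-n}M''.$$

Let $P$ be the field with $z$-components $Z$ and $x_2$-component $x_2(\mu-\operatorname{div}Z)$. Set $q_0=\nabla u-P$. This field equals $ne_1$ near $\{z=0\}$, so it is smooth.

For a test function $\varphi$, let $\bar\varphi(z)$ be its mean over the chord $\{|x_2|\le\kappa x_1\}$, and let $\hat\varphi(z)$ be the mean of its values at the two endpoints. Since $\operatorname{div}P=\mu$, the divergence theorem gives

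$$\int_\Omega P\cdot\nabla\varphi=2\kappa\int_{x_1>0}x_1\mu\,(\hat\varphi-\bar\varphi)\,dz+2\kappa\int_{x_1>0}\Big(1-\frac{x_1}r\Big)r^{1-n}M''\,\hat\varphi\,dz.$$

If $\varphi$ is convex, then $\hat\varphi\ge\bar\varphi$ and $\hat\varphi$ is convex. In polar coordinates, the radial integral in the last term is

$$\int M''\hat\varphi\,dr=\int M\,\partial_r^2\hat\varphi\,dr\ge0.$$

So both terms are nonnegative. Both vanish for $\varphi=u$, and criterion (23) applies. □

## 6. The monopolist's problem

Let $\varrho$ be a positive Lipschitz density on $\overline\Omega$. The problem of Rochet and Choné is to minimize

$$\int_\Omega\Big(\frac12|\nabla u|^2-x\cdot\nabla u+u\Big)\varrho\,dx\tag{28}$$

among nonnegative convex functions. A positive multiple of this functional satisfies (4) with $\alpha=1$. Theorem 3.1 therefore gives the following.

**Corollary 6.1.** *If $\Omega$ is a polytope of any dimension $N\ge2$, the minimizer of (28) is locally $C^{1,1/2}$ up to the relative interior of every facet.*

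In the plane we can also reach the vertices, in contrast with Theorem 5.2. The minimizer of (28) is Lipschitz, by a result of Choné (see [9, Lemma 2.1]). So the next statement applies to it, and establishes Assumption 1 of [8] for polygons.

**Proposition 6.2.** *If $\Omega$ is a polygon, every Lipschitz upper minimizer belongs to $C^1(\overline\Omega)$.*

**Proof.** Place a vertex at $0$, with tangent cone $\Sigma=\{|x_1|\le\kappa x_2\}$. As $r\to0$, the functions $(u(rx)-u(0))/r$ decrease to a convex function $u_0$, homogeneous of degree one. They are equi-Lipschitz upper minimizers on $\Omega/r$, with the same constant $\Lambda$. The bounds in the proof of Theorem 3.1 do not involve the diameter of the domain. So the convergence holds in $C^1$ on compact subsets of $\Sigma\setminus\{0\}$, and it suffices to show that $u_0$ is linear.

Suppose that it is not, and let $g=u_0(\cdot,1)\in C^1([-\kappa,\kappa])$. Choose $s_1<s_2$ with

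$$g'(-\kappa)<g'(s_1)<g'(s_2)<g'(\kappa),$$

and let $\Sigma'=\{s_1x_2\le x_1\le s_2x_2\}$.

Given $M\ge1$, let $v_0$ be the maximum of finitely many tangent planes of $u_0$ at points of $\Sigma'$. We include both of its edges, and take enough planes that $v_0\ge u_0-x_2/(4M)$ on $\Sigma'$. On $\partial\Sigma$ we have $v_0\le u_0-cx_2$, with $c>0$ independent of $M$.

Apply (5) to $v=u(0)+v_0+r-x_2/M$, with $h=s=r$ small. Then $w\le(r-x_2/M)_+$, and $\{w>0\}\cap\partial\Omega$ has length at most $Cr$. For small $r$, we also have $w\ge r/4$ on $\Sigma'\cap\{x_2\le Mr/4\}$. Therefore

$$\frac{Mr^2}{16}\big(g'(s_2)-g'(s_1)\big)\le Cr^\alpha M^2r^2+Cr^2.$$

Dividing by $r^2$, letting $r\to0$ and then $M\to\infty$ gives a contradiction. □

**Remark 6.3.** Theorem 5.1 shows that the exponent $1/2$ is optimal in the class (4) with $\alpha=1$. It does not decide whether $1/2$ is optimal for the particular functional (28). We also leave open the optimal modulus of continuity at the vertices of a polygon.
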